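# Tight Space Bounds for Spectral Sparsification and Graph Learning under Weight Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian methods scale to large graphs because a spectral sparsifier can be assembled from nearly linear summaries of the parts of the graph. Such summaries are known when weights only increase, and when edges are deleted whole. We settle the general case, in which weights are both incremented and decremented. On $n$ nodes, the smallest summary that yields a $(1\pm\varepsilon)$ spectral sparsifier has

$$\widetilde\Theta\big(n/\varepsilon^2+n^{6/5}/\varepsilon^{4/5}\big)$$

bits. The lower bound holds for every one-pass algorithm, every merge scheme and every linear sketch. The previous superlinear lower bound, $n^{21/20-o(1)}$, covered only a restricted class of linear sketches, and the previous upper bound was $\widetilde O(n^{6/5}/\varepsilon^4)$. We also show that nearly linear summaries must lose a factor $\widetilde\Omega(\sqrt n)$, and that Laplacian smoothing and harmonic semi-supervised learning themselves require $\widetilde\Omega(n^{6/5})$ bits.

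## 1 Introduction

Laplacian smoothing, harmonic semi-supervised learning and spectral clustering see a graph only through its Laplacian quadratic form, so they can be run on a spectral sparsifier. Calandriello et al. (2018) showed how to build one without ever holding the graph. Their machines summarize parts of the graph and merge the summaries along an arbitrary tree. Every summary has $\widetilde O(d_{\rm eff}/\varepsilon^2)$ edges, where $d_{\rm eff}<n$ is the effective dimension at the chosen regularization.

This requires each part to be a subgraph. In many natural graphs, however, a weight is a running count, and counts go down when orders are cancelled or records expire. What is known depends on the kind of update.

*Insertions only.* Repeated resparsification keeps $O(n\log n/\varepsilon^2)$ edges (Kyng et al., 2017). The logarithm can be reduced to $\mathrm{poly}(\log\log n)$ (Cohen-Addad et al., 2025).

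*Whole-edge deletions.* If every update states the full weight of its edge, linear sketches of size $\widetilde O(n/\varepsilon^2)$ give cut sparsifiers (Ahn et al., 2012) and spectral sparsifiers (Kapralov et al., 2014). They group edges by weight on arrival, which is impossible when a weight arrives in pieces.

*Arbitrary weight updates.* In this *turnstile* setting, cut sparsifiers still cost only $\widetilde O(n/\varepsilon^2)$ (Lin et al., 2026). For spectral sparsifiers, Chen et al. (2022) gave a sketch with $\widetilde O(n^{6/5}/\varepsilon^4)$ measurements. They proved a lower bound of $n^{21/20-o(1)}$ for *incidence sketches*, a class in which each measurement involves the edges at a single node. This left open both the exponent and whether some other algorithm could use nearly linear space.

**Contribution.** We answer both questions and also determine the dependence on $\varepsilon$. Our main result is a lower bound of $\widetilde\Omega(n^{6/5}/\varepsilon^{4/5})$ bits with no restriction on the algorithm. It holds for polynomially many updates, even when all decrements come in one final batch and only one quadratic form is queried. We give a matching linear sketch with polynomial-time decoding. Spectral sparsification is therefore polynomially more expensive than cut sparsification in this setting. Finally, we show that the learning tasks inherit the exponent $6/5$, whether or not they are solved through a sparsifier.

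## 2 Background

The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $\log n$, and $n$ is assumed large. "W.h.p." means with probability $1-n^{-C}$ for a constant $C$ as large as needed.

### 2.1 Graphs and Laplacians

A graph on $n$ nodes is a vector $w\in\mathbb R_{\ge0}^N$ indexed by the $N=\binom n2$ pairs. For $e=uv$, let $b_e=\chi_u-\chi_v\in\mathbb R^n$, and let $\mathbf 1_e\in\mathbb R^N$ be the indicator of $e$. The Laplacian is $L=\sum_e w_eb_eb_e^\top$, and the effective resistance of an edge is $R_e=b_e^\top L^+b_e$. We write $E[U]$ for the pairs of $E$ inside a node set $U$.

Following Calandriello et al. (2018), an $(\varepsilon,\gamma)$-sparsifier is a reweighted subgraph whose Laplacian $\widetilde L$ satisfies

$$(1-\varepsilon)L-\varepsilon\gamma I\preceq\widetilde L\preceq(1+\varepsilon)L+\varepsilon\gamma I .$$

An $\varepsilon$-sparsifier is the case $\gamma=0$.

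### 2.2 Summaries

The input is a sequence of at most $n^{30}$ updates $w_e\leftarrow w_e\pm1$. It starts from zero and never makes a weight negative. Any larger fixed exponent gives the same results. The sequence is cut into batches held by different machines.

**Definition 1.** In a *scheme of size $S$*, every machine but the last posts $S$ bits, in turn. A post may depend on the machine's batch, on earlier posts, and on a shared random string, which is not charged. The last machine produces the output, which must be correct with probability at least $2/3$. Computation is unrestricted.

A one-pass algorithm with $S$ bits of memory is such a scheme: post the memory after each batch. So is a merge tree with $S$-bit summaries: post the summaries of the leaves. A *linear sketch* stores $Aw$ for a random real matrix $A$, and its size is the number of rows.

### 2.3 Learning on graphs

*Laplacian smoothing* maps a signal $y$ to $\hat f=(I+\lambda L)^{-1}y$, the minimizer of $\|f-y\|^2+\lambda f^\top Lf$. The *harmonic function solution* (Zhu et al., 2003) minimizes $f^\top Lf$ subject to given labels $\pm1$, and classifies the other nodes by the sign of $f$.

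## 3 Spectral Sparsification under Weight Updates

### 3.1 The algorithm

**The measurements.** A *probe* of a set of pairs $E$ is the vector $P=\sum_{e\in E}g_ew_eb_e$, where the $g_e$ are independent random signs. It costs $|U|$ measurements if $E$ lies inside $U$. Given $f\in E$ and a vector $y$ with $b_f^\top y=1$, chosen independently of the signs, we estimate $w_f$ by

$$g_f\,y^\top P=w_f+g_f\sum_{e\in E\setminus f}g_ew_e\,b_e^\top y. \tag{1}$$

The variance is $\sum_{e\in E\setminus f}w_e^2(b_e^\top y)^2$. To choose $y$ we therefore need the Laplacian with squared weights, $L^{\rm sq}=\sum_e w_e^2b_eb_e^\top$, which is cheap to sketch.

**Lemma 1.** *Let $\rho=n^{-O(1)}$. For a graph on a node set $U$, polylogarithmically many probes suffice to compute, w.h.p. and in polynomial time, a matrix $K$ with $\frac12(L^{\rm sq}+\rho I)\preceq K\preceq2(L^{\rm sq}+\rho I)$.*

An important light edge can be negligible in $L^{\rm sq}$. Sampling nodes exposes it. Set

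$$\tau=\varepsilon^2/\log^6n,\qquad p=\tfrac1{200}\min\{\tau,\ (\tau^2/n)^{1/5}\}.$$

Our space bound will be $\widetilde O(n/p)$. If $p<1/n$ we store every weight, so assume $p\ge1/n$.

**Lemma 2.** *Let $f=uv$, and suppose that $b_f^\top x=1$ and $\sum_{e\in E}w_e(b_e^\top x)^2\le\mathcal E$. Let $U$ contain $u$, $v$, and each other node independently with probability $p$. With probability at least $3/4$, some $y\in[0,1]^U$ has $b_f^\top y=1$ and*

$$\sum_{e\in E[U]\setminus f}w_e^2(b_e^\top y)^2\le321\,\tau^2\mathcal E^2 .$$

**Algorithm 1.** Let $\Gamma$ be a large constant times $\sqrt{\log n}$. Steps 1 and 2 define the sketch, and Steps 3 to 5 decode it.

1. Let $E_0$ contain all pairs. For $O(\log n)$ levels, let $E_{j+1}$ keep each pair of $E_j$ with probability $1/2$. Draw $O(p^{-2}\log n)$ sets $U$, each containing every node with probability $p$.
2. For each $j$ and $U$, store two independent probes of $E_j[U]$. Also draw $O(\log n)$ uniformly random subsets of $E_j[U]$, and store the sketch of Lemma 1 for each.
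3. For each $f\in E_j[U]$, let $K$ be the sum of the matrices recovered from the subsets that miss $f$. Minimize $y^\top Ky$ subject to $b_f^\top y=1$. For each $(f,j)$, keep the best $U$ and $y$, and set $\nu_{f,j}^2=2y^\top Ky$.
4. Let $F_j$ contain the pairs whose estimate (1) from the first probe exceeds $3\Gamma\nu_{f,j}$.
5. For each $f\in\bigcup_jF_j$, take the least $j$ with $f\in F_j$. Output $f$ with weight $2^j$ times its estimate from the second probe.

**Performance.** Every measurement is an integer with $O(\log n)$ bits, and summaries merge by addition.

**Theorem 1.** *For $0<\varepsilon\le1/2$, Algorithm 1 stores $\widetilde O(n/\varepsilon^2+n^{6/5}/\varepsilon^{4/5})$ bits, runs in polynomial time, and returns an $\varepsilon$-sparsifier with probability $1-o(1)$.*

### 3.2 The lower bound

**Theorem 2.** *Consider a scheme or linear sketch that estimates $x^\top Lx$ for one vector $x$ revealed after the updates.*

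*(a) For $n^{-1/6}\le\varepsilon\le1/2$, accuracy $1\pm\varepsilon$ requires size $\Omega\big(n^{6/5}\varepsilon^{-4/5}/\log^2n\big)$.*

*(b) For $1\le\kappa\le\sqrt n/\log^3n$, an estimate in $[x^\top Lx,\ \kappa\,x^\top Lx]$ requires size $\Omega\big(n^{6/5}\kappa^{-2/5}/\log^2n\big)$.*

For $\varepsilon<n^{-1/6}$ the term $n/\varepsilon^2$ dominates. Andoni et al. (2016) proved that preserving all cuts within $1\pm\varepsilon$ takes $\Omega(n/\varepsilon^2)$ bits for $\varepsilon>n^{-1/2}$. Together these results determine the space.

**Corollary 1.** *For $n^{-1/2}<\varepsilon\le1/2$, the smallest scheme that outputs an $\varepsilon$-sparsifier has size $\widetilde\Theta(n/\varepsilon^2+n^{6/5}/\varepsilon^{4/5})$.*

**The instance.** Let $r=\lceil2\ln n\rceil$. Choose a multiple $s\le n^{1/3}$ of $4r$, put $\ell=\lfloor n/(4s)\rfloor$, and choose $t\le\ell$. A uniformly random permutation of the nodes, called the *layout*, selects the following disjoint sets:

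- a *background* $Z$ of $\lceil n/2\rceil$ nodes;
- inner layers $V_1,\dots,V_{\ell-1}$ of $s$ nodes each;
- end layers $V_0=\{u_1,\dots,u_t\}$ and $V_\ell=\{v_1,\dots,v_t\}$.

Let $H$ be the set of pairs contained in some $V_i\cup V_{i+1}$. Let $\Lambda\le2\ell s^2$ count the pairs of $H$ that join different layers. The *planted pairs* are $f_j=u_jv_j$.

The weights are $w_e=\sigma_e\xi_e$, where the $\xi_e$ are independent with density $2\sin^2(\pi\xi)$ on $[1,2]$. The scale $\sigma_e$ is $n$ inside $Z$, is $1$ on $H$, and is a parameter $\sigma_*\in[n^{-10},n]$ on the planted pairs. On all other pairs it is $n^{-10}$, and pairs of this scale are called *light*.

**Proposition 1.** *For every $\eta>0$ there is $c>0$ with the following property. Let $h=\theta\sum_j\mathbf 1_{f_j}$, with $\theta>0$ and $\|h\|_2\le n$. A scheme or linear sketch of size at most $c\,ns/\log^2n$, even if told the layout at the end, distinguishes $w$ from $w+h$ with advantage at most*

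$$26\,\theta\sqrt{\ell t}+\min\{\eta t,\ 4\theta\sqrt{\eta t}/\sigma_*\}+o(1).$$

Advantage means the difference between the two acceptance probabilities. A scheme receives the graph through the update sequence of Appendix C.2. That sequence multiplies all weights by $n^{20}$ and perturbs each by a factor $1\pm n^{-6}$. We suppress the scale and the perturbation, since every comparison below has room for them.

The *single-edge instance* has $t=1$, $\sigma_*=n^{-10}$ and $\theta=4\kappa\Lambda/\ell^2$, with $s$ a small constant times $(n/\kappa^2)^{1/5}$. Here $\theta\sqrt\ell=O(\kappa s^{5/2}/\sqrt n)$. Taking $\eta$ small, the advantage is below $1/10$ unless the size is $\Omega(n^{6/5}\kappa^{-2/5}/\log^2n)$.

**The argument.** Let $a_e$ be the columns of a linear sketch. We write $a_{uv}$ as a sum of $\ell$ vectors, each of which can be imitated by a bounded change of weights between two consecutive layers. These changes occupy different edges, so their total Euclidean length is $O(\sqrt\ell)$. The noise therefore hides a planted weight of order $\ell^{-1/2}$. Such a weight is spectrally important once it exceeds the conductance $s^2/\ell$ of the layers, which allows $s\approx n^{1/5}$.

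For incidence vectors, this decomposition is a telescoping sum along a path. Arbitrary columns satisfy no such identity, so we have to construct one. The heavy background leaves every small random node set with few effective dimensions. This lets a random set split $a_{uv}$ into a part at $u$ and a part at $v$. We then show that the splittings given by two random sets differ by a vector that needs neither $u$ nor $v$.

**Discussion.** The layered graph with noisy weights and one planted edge comes from Chen et al. (2022), as does the combination of node sampling with squared weights. On the lower-bound side, the new ingredients are the background, the decomposition for arbitrary columns, and the cancellation between planted pairs that gives the dependence on $\varepsilon$. On the upper-bound side, they are the quantitative form of Lemma 2 and the use of noisy unbiased weights in the output.

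Lemma 1 adapts the decreasing-ridge method of Kapralov et al. (2014). Keeping the important edges and halving the rest follows Koutis and Xu (2016). Our symmetry argument for leverage scores is related to that of Cohen et al. (2015), and conditioning to remove correlations is the idea behind correlation rounding (Raghavendra and Tan, 2012). Reductions from streaming algorithms to linear sketches begin with Li et al. (2014). Ours is a self-contained version, for noisy inputs, of the Fourier approach based on Chang's lemma (Hosseini et al., 2019; see also Jiang et al., 2026).

## 4 Downstream Consequences

Regularization, or solving the learning problem directly, might be expected to avoid the lower bound. Neither does.

**Theorem 3.** *Each of the following tasks requires schemes of size $\Omega(n^{6/5}/\log^2n)$.*

*(a) Returning a $(1/2,\gamma)$-sparsifier, for any fixed $0\le\gamma\le n^{10}$.*

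*(b) Returning the class that the harmonic function solution assigns to one query node, given two labeled nodes. All three nodes may be known in advance.*

*(c) Returning $\tilde f$ with $\|\tilde f-(I+\lambda L)^{-1}y\|\le c_0\|y\|$. Here $c_0>0$ is an absolute constant, $\lambda=\lambda(n)$ is suitably fixed in advance, and $y$ arrives with the last batch.*

Since $d_{\rm eff}<n$, part (a) shows that one batch of decrements raises the worst-case summary size from $\widetilde O(d_{\rm eff})$ to $\widetilde\Omega(d_{\rm eff}^{6/5})$. We do not prove a matching upper bound in terms of $d_{\rm eff}$ when it is much smaller than $n$.

## A Proofs for Section 4

We show that each task distinguishes $w$ from $w+h$ in the single-edge instance, with $\kappa$ a large constant. Write $uv$ for the planted pair, and note that $\Lambda\le\ell s^2$. Let $x$ equal $i$ on $V_i$ and $0$ elsewhere. Then

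$$x^\top Lx\le3\Lambda\ \text{ under } w,\qquad x^\top Lx\ge(4\kappa+1)\Lambda\ \text{ under } w+h. \tag{2}$$

**Part (a).** In the units of $w$, the additive error is at most $\gamma\|x\|^2/n^{20}=o(1)$. So (2) separates the two cases.

**Part (b).** The last machine attaches three extra nodes by edges of weight one. The node labeled $+1$ is joined to $u$. The node labeled $-1$ is joined to all of the middle layer $V_{\lfloor\ell/2\rfloor}$. The query node is joined to $v$, and so has the same harmonic value as $v$.

Consider the function that falls linearly from $1$ at $u$ to $-1$ on the middle layer, rises back to $1$ at $v$, and is $0$ off the layers. In both cases its energy is $O(\Lambda/\ell^2)=o(1)$. The harmonic solution $f\in[-1,1]^{n+3}$ has no larger energy. Hence $f_u=1-o(1)$, and the maximum $a$ of $f$ on the middle layer is $-1+o(1)$.

Under $w+h$ we get $\theta(f_u-f_v)^2=O(\Lambda/\ell^2)$, so $f_v>0$ for large $\kappa$.

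Under $w$, replace $f$ by $\min\{f,a\}$ on the layers beyond the middle and on the query node. The energy on $H$ drops by at least the energy of $(f-a)_+$ along a path from the middle layer to $v$. This is at least $(f_v-a)_+^2/\ell$. The energy of the light pairs grows by at most $8Nn^{-10}$. By optimality, $f_v\le a+o(1)<0$.

**Part (c).** Take $y=x$ and $\lambda=\delta\|y\|^2/\Lambda$, where $\delta$ is a small constant and $\kappa\ge1/\delta$. Write $\|\hat f-y\|=a\|y\|$, so that $a\le1$. Under $w$, comparing the objective at $\hat f$ and at $y$ gives $a\le\sqrt{3\delta}$.

Under $w+h$, we have $\lambda\hat f^\top L\hat f=\hat f^\top(y-\hat f)\le a\|y\|^2$. So $\hat f$ has energy at most $a\Lambda/\delta$, and the planted edge forces $|\hat f_u-\hat f_v|\le\ell/2$. At one of the two ends, therefore, $|\hat f-y|\ge\ell/4$.

By Jensen and Cauchy–Schwarz, the mean of $\hat f$ on the layer at distance $i$ from that end differs from the end value by at most

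$$\sqrt{(1/s+i/s^2)\,a\Lambda/\delta}\le\sqrt{(s+i)\ell a/\delta}.$$

For $1\le i\le\ell\min\{\delta/(200a),1/20\}$ this is at most $\ell/10$, while $y$ changes by at most $\ell/20$. Each such layer contributes at least $s(\ell/10)^2$ to $\|\hat f-y\|^2$. As $\|y\|^2\le s\ell^3$, we get $a^2=\Omega(\min\{\delta/a,1\})$, so $a=\Omega(\delta^{1/3})$. For small $\delta$, the values of $a$ in the two cases are separated by a constant. ∎

## B Proof of Theorem 1

We use two standard facts. Let $g,g'$ be independent vectors of random signs, and let the coefficients below be fixed symmetric $n\times n$ matrices.

- *Matrix series* (Tropp, 2015, Thm. 4.1.1). $\|\sum_ig_iM_i\|=O\big(\sqrt{\|\sum_iM_i^2\|\log n}\big)$, in expectation and w.h.p.
- *Decoupling* (Foucart and Rauhut, 2013, Thm. 8.11). $\mathbb E\|\sum_{i\ne j}g_ig_jM_{ij}\|\le4\,\mathbb E\|\sum_{i\ne j}g_ig'_jM_{ij}\|$.

### B.1 Nested subsampling

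Suppose fixed numbers $z_e\ge0$ sum to at most $\mathcal E$. A Chernoff bound for the terms $\min\{z_e,2^{-j}\mathcal E\}$ shows that w.h.p., after removing $O(\log n)$ *exceptional* pairs from $E_j$,

$$\sum_{e\in E_j}z_e=O(2^{-j}\mathcal E\log n). \tag{3}$$

**Lemma 3.** *Let $M=\gamma I+\sum_e\lambda_eb_eb_e^\top$ with $\gamma,\lambda_e\ge0$, and let $\tau_0=o(\log^{-3}n)$. Suppose $F_j\subseteq E_j$ depends only on $E_0,\dots,E_j$ and on independent randomness. Suppose also that w.h.p. it contains every $e\in E_j$ with $2^j\lambda_eb_e^\top M^+b_e>\tau_0$. Let $j(e)$ be the least $j$ with $e\in F_j$. Then w.h.p.*

$$\gamma I+\sum_{e\in\bigcup_j F_j}2^{j(e)}\lambda_eb_eb_e^\top$$

*approximates $M$ spectrally within $1\pm O(\sqrt{\tau_0}\log^{3/2}n)$.*

*Proof.* Define $M_j$ like $M$, but with multiplier $2^{j(e)}$ on the pairs with $j(e)<j$, multiplier $2^j$ on the other pairs of $E_j$, and multiplier $0$ elsewhere. Then $M_0=M$. The last $E_j$ is empty w.h.p., so the last $M_j$ is the stated matrix.

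Given the past, $M_{j+1}-M_j$ is a sum of terms $\pm2^j\lambda_eb_eb_e^\top$ with independent signs, over the pairs of $E_j$ outside $F_0\cup\dots\cup F_j$. After normalizing by $M$, each term has norm at most $\tau_0$. As long as $M_j\preceq2M$, the sum of their squares has norm at most $2\tau_0$. So each level adds error $O(\sqrt{\tau_0\log n})$ w.h.p. Induction over the levels finishes the proof. ∎

### B.2 Proof of Lemma 1

Let $M_\gamma=L^{\rm sq}+\gamma I$. For a polynomially large $\gamma$, the matrix $K=\gamma I$ is within a factor $2$ of $M_\gamma$. We halve $\gamma$ until it reaches $\rho$, using fresh randomness each time. After a halving, $\frac12M_\gamma\preceq K\preceq4M_\gamma$, and we restore the factor $2$ as follows.

For a pair $f$, put $\varrho_f=b_f^\top K^{-1}b_f$ and $y=K^{-1}b_f/\varrho_f$, so that $y^\top L^{\rm sq}y\le2/\varrho_f$. Draw nested sets $E_j$. Hash each $E_j$ at random into $\lceil\log^6n\rceil$ buckets, and probe every bucket. Let $\tau_0=\log^{-4}n$ and $\Delta^2=2^{-j}\tau_0/(4\varrho_f)$.

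Apply (3) to the terms $w_e^2(b_e^\top y)^2$. With probability $1-o(1)$, no exceptional pair other than $f$ shares the bucket of $f$. The remaining error in (1) has second moment $O(2^{-j}/(\varrho_f\log^5n))=o(\Delta^2)$. The median over $O(\log n)$ independent hashings therefore has error at most $\Delta/100$ w.h.p.

Let $F_j$ contain the pairs whose median is at least $\Delta/2$. Since $b_f^\top M_\gamma^{-1}b_f\le4\varrho_f$, Lemma 3 applies with $\lambda_e=w_e^2$. The squared weights in $F_j$ are known to within $5\%$, so we obtain $M_\gamma$ within a factor $2$. All probes are chosen in advance, and only the decoding is adaptive. ∎

### B.3 Proof of Lemma 2

Scale the weights so that $\mathcal E=1$. Shift and truncate $x$ so that $x\in[0,1]^n$, $x_u=1$ and $x_v=0$. Each pair $e$ spans an interval of length $\Delta_e=|b_e^\top x|$. Say that $e$ *survives* if it lies inside $U$. Put $W=\tau^2/p^2$.

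**Step 1 (pairs at $u$ or $v$).** Among these pairs, other than $f$, those with $\Delta_e\ge1/4$ have total weight at most $16$. Each survives with probability $p\le\tau/200$. With probability at least $0.92$, their surviving weight is at most $\tau$.

**Step 2 (other pairs with $w_e\le W$).** Each survives with probability $p^2$. So the sum of $w_e^2\Delta_e^2$ over the survivors has expectation at most $p^2W=\tau^2$. With probability at least $0.95$ it is at most $20\tau^2$.

**Step 3 (other pairs with $w_e>W$).** Call these pairs heavy. The values of $x$ on $U$ cut $[1/4,3/4]$ into gaps, at most $2np$ of them in expectation. Let $\omega=1/(400np)$. The gaps shorter than $\omega$ have expected total length at most $1/200$. The surviving heavy pairs with $\Delta_e\ge\omega$ have expected total length at most

$$\frac{p^2}{\omega}\sum_{e\text{ heavy}}\Delta_e^2\le\frac{p^2}{\omega W}=\frac{400\,np^5}{\tau^2}\le\frac{400}{200^5}.$$

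A surviving interval that meets the interior of a gap contains that gap. Hence, with probability at least $0.97$, the gaps covered by no surviving heavy pair have total length at least $1/4$. Call their union $D$.

**Step 4 (the vector).** Put $y_z=|D\cap[0,x_z]|/|D|$ for $z\in U$. Then $y_u=1$, $y_v=0$ and $|b_e^\top y|\le\min\{1,4\Delta_e\}$. Moreover $b_e^\top y=0$ for surviving heavy pairs, and for pairs at $u$ or $v$ with $\Delta_e<1/4$. When all three events hold, the sum in the lemma is at most $\tau^2+16\cdot20\tau^2$. ∎

### B.4 Analysis of Algorithm 1

**Step 1 (space).** The sets $U$ have total size $\widetilde O(n/p)$ w.h.p., and we abort otherwise. This gives the stated space bound.

**Step 2 (noise levels).** W.h.p., each pair of $E_j[U]\setminus f$ lies in one of the random subsets that miss $f$. So the matrix $K$ of the algorithm lies between $1/2$ and $O(\log n)$ times

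$$\rho I+\sum_{e\in E_j[U]\setminus f}w_e^2b_eb_e^\top .$$

Thus $\nu_{f,j}^2$ bounds the variance of (1). By Hoeffding's inequality, w.h.p. every estimate has error at most $\Gamma\nu_{f,j}$.

Now let $f\in E_j$ be an edge. Then $w_f\ge1$, so $R_f\le1$. The vector $x=L^+b_f/R_f$ has energy $1/R_f$. By (3), its energy on the non-exceptional pairs of $E_j$ is $O(2^{-j}\log n/R_f)$.

A set $U$ contains $f$ with probability $p^2$. Given this, it contains another exceptional pair with probability $O(p\log n)=o(1)$. So w.h.p. some $U$ contains $f$, contains no other exceptional pair, and satisfies Lemma 2. For a small enough $\rho=n^{-O(1)}$ we conclude that

$$4\Gamma\,2^j\nu_{f,j}R_f\le\tau_0,\qquad\text{where }\tau_0=O(\tau\log^2n)=O(\varepsilon^2/\log^4n). \tag{4}$$

**Step 3 (selection).** Every $f\in F_j$ has $w_f>2\Gamma\nu_{f,j}$. It is therefore a true edge, and its output weight is positive. Conversely, $F_j$ contains every $f\in E_j$ with $w_f>4\Gamma\nu_{f,j}$. By (4), Lemma 3 applies. So $\widehat L=\sum_f2^{j(f)}w_fb_fb_f^\top$, summed over the selected edges, approximates $L$ within $1\pm o(\varepsilon)$.

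**Step 4 (estimated weights).** Condition on everything except the signs of the second probes. Write $\bar b_f=L^{+/2}b_f$ and $\nu_f=\nu_{f,j(f)}$. By (1), the normalized difference between the output and $\widehat L$ is a quadratic form in these signs with no diagonal terms. Its decoupled version is

$$\sum_fg_f\,2^{j(f)}\zeta_f\,\bar b_f\bar b_f^\top .$$

Here the $g_f$ are independent, and each $\zeta_f$ is a linear form in a second family of signs, with variance at most $\nu_f^2$. Let $Y=\max_f|\zeta_f|/\nu_f$, so that $\mathbb EY=O(\sqrt{\log n})$. Using $\nu_f\le w_f$ and (4),

$$\sum_f4^{j(f)}\zeta_f^2R_f\,\bar b_f\bar b_f^\top\preceq Y^2\tau_0\sum_f2^{j(f)}w_f\,\bar b_f\bar b_f^\top\preceq2Y^2\tau_0I .$$

The expected norm of the error is therefore $O(\sqrt{\tau_0}\log n)=o(\varepsilon)$. Markov's inequality completes the proof. ∎

## C Proof of Theorem 2

For $z\in\mathbb R^N$, write $\|z\|_\sigma^2=\sum_ez_e^2/\sigma_e^2$.

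### C.1 Imitating the planted pairs

**Lemma 4.** *For every $\eta>0$ there is $c>0$ with the following property. Fix $A\in\mathbb R^{k\times N}$ with $k\le c\,ns/\log^2n$. There are $J\subseteq[t]$ and $z\in\mathbb R^N$, depending on the layout, such that*

$$Az=A\sum_{j\in J}\mathbf 1_{f_j},\qquad\mathbb E\,(t-|J|)\le\eta t,\qquad\mathbb E\|z\|_\sigma^2\le66\,\ell t .$$

*Proof.* Only the row space of $A$ matters, so assume that its columns satisfy $\sum_ea_ea_e^\top=I$. For a node set $X$ and $y\in\mathbb R^k$, define

$$M[X]=\sum_{e\subseteq X}a_ea_e^\top,\qquad M_0=n^{-21}I+M[Z],\qquad\|y\|_X^2=y^\top(M_0+M[X])^{-1}y .$$

This norm decreases as $X$ grows. We use two elementary facts about positive semidefinite matrices.

First, $\ln\det(M+P)-\ln\det M$ decreases as $M\succ0$ increases in the semidefinite order. Second, if each $y_i$ lies in the range of $P_i$, then Cauchy–Schwarz gives

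$$\Big(\sum_i y_i\Big)^{\!\top}\Big(\sum_i P_i\Big)^{+}\Big(\sum_i y_i\Big)\le\sum_i y_i^\top P_i^+y_i. \tag{5}$$

Let $m=s/(4r)$ and $\delta=\eta/2000$.

**Step 1 (small sets have few dimensions).** Let $X$ be a uniformly random set of $4m+2$ nodes outside $Z$. We claim that, for small enough $c$,

$$\mathbb E\big[\ln\det(M_0+M[X])-\ln\det M_0\big]\le\delta m^2. \tag{6}$$

Choose as many disjoint random $(4m+2)$-subsets $X_1,\dots,X_{q-1}$ of $Z$ as fit, and let $X_q=X$. Then $q\ge n/(12m)$. Since $Z$ is random, these $q$ sets are exchangeable.

By the first fact, the expected increments of $\ln\det(n^{-21}I+\sum_{i\le j}M[X_i])$ are nonincreasing in $j$. They sum to at most $k\ln(1+n^{21})$, so the last one is $O(km\log n/n)$. Enlarging its base matrix to $M_0$ only decreases it. This proves (6).

Split $X$ at random into two nodes $u,v$ and sets $B,B',C$ of sizes $m,m,2m$.

**Step 2 (splitting a column).** Let $M=M_0+M[B\cup\{u,v\}]$. Since $\lambda/(1+\lambda)\le\ln(1+\lambda)$ for $\lambda\ge0$,

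$$\sum_{e\subseteq B\cup\{u,v\}}a_e^\top M^{-1}a_e\le\ln\det M-\ln\det M_0 .$$

The pair $uv$ is uniform among these more than $m^2/2$ pairs, so (6) gives $\mathbb E\,a_{uv}^\top M^{-1}a_{uv}\le2\delta$. Say that $B$ *splits* $uv$ if $a_{uv}^\top M^{-1}a_{uv}\le1/2$. This fails with probability at most $4\delta$.

Suppose $B$ splits $uv$, and put $\zeta=(M-a_{uv}a_{uv}^\top)^{-1}a_{uv}$. By Sherman–Morrison, $a_{uv}^\top\zeta\le1$. Let $A_u$ and $A_v$ have the columns $a_{ui}$ and $a_{vi}$ for $i\in B$. Set $c_u=A_u^\top\zeta$, $c_v=A_v^\top\zeta$ and $a_0=(M_0+M[B])\zeta$. Then

$$a_{uv}=A_uc_u+A_vc_v+a_0,\qquad\|c_u\|^2+\|c_v\|^2+\|a_0\|_B^2\le1. \tag{7}$$

Define $\psi(B)=\frac12(A_uc_u-A_vc_v)$. It changes sign when $u$ and $v$ are exchanged. By (5),

$$\|\tfrac12a_{uv}+\psi(B)\|_{B\cup\{u\}}\le1,\qquad\|\tfrac12a_{uv}-\psi(B)\|_{B\cup\{v\}}\le1. \tag{8}$$

**Step 3 (the two stars are nearly uncorrelated).** From now on, for a node $o\notin B\cup B'$, let $A_o$ have the columns $a_{oi}$ for $i\in B\cup B'$. List the nodes of $C$ in random order, followed by $u$ and $v$. Let $N_j$ be $M_0+M[B\cup B']$ plus the matrices $A_oA_o^\top$ of the first $j$ listed nodes. Put

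$$\Delta_j=\mathbb E[\ln\det N_{j+1}-\ln\det N_j]\ge0 .$$

By (6), $\sum_j\Delta_j\le\delta m^2$. For $j\le2m$, consider the block matrix

$$G=\begin{pmatrix}G_{uu}&G_{uv}\\G_{vu}&G_{vv}\end{pmatrix}=I+[A_u\ A_v]^\top N_j^{-1}[A_u\ A_v].$$

Let $\varrho_i$ be the singular values of $G_{uu}^{-1/2}G_{uv}G_{vv}^{-1/2}$. Then

$$\mathcal I_j:=\ln\det G_{uu}+\ln\det G_{vv}-\ln\det G=-\sum_i\ln(1-\varrho_i^2)\ge\max_i\varrho_i^2 .$$

The three log-determinants are the increases of $\ln\det N_j$ caused by adding the star of $u$, the star of $v$, and both stars. By exchangeability,

$$\mathbb E\,\mathcal I_j=2\Delta_j-(\Delta_j+\Delta_{j+1})=\Delta_j-\Delta_{j+1}.$$

So the $\Delta_j$ are nonincreasing, and $\Delta_m\le\delta m$. Telescoping over $m\le j<2m$ gives an index $j$ with $\mathbb E\,\mathcal I_j\le\delta$. Fix this $j$. Except with probability $4\delta$, every $\varrho_i$ is at most $1/2$.

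**Step 4 (comparing two splittings).** Suppose this last event holds and that both $B$ and $B'$ split $uv$. Together these have probability at least $1-12\delta$.

Use primes for the quantities in (7) that belong to $B'$. Put $d_u=(c_u,-c_u')$, $d_v=(c_v,-c_v')$, $\alpha=A_ud_u$ and $\beta=A_vd_v$. Then

$$\alpha+\beta=a_0'-a_0,\qquad\psi(B)-\psi(B')=\tfrac12(\alpha-\beta),\qquad\|d_u\|^2+\|d_v\|^2\le2 .$$

Measure $\alpha$ and $\beta$ in the inner product given by $N_j^{-1}$, and let $Q=\|\alpha\|^2+\|\beta\|^2$. By (7), $\|\alpha+\beta\|\le2$. By Step 3,

$$|\langle\alpha,\beta\rangle|=|d_u^\top G_{uv}d_v|\le\tfrac14\big(d_u^\top G_{uu}d_u+d_v^\top G_{vv}d_v\big)\le\tfrac14(Q+2).$$

Hence $4\ge Q-\frac12(Q+2)$, so $Q\le10$. Since $N_j\preceq M_0+M[B\cup B'\cup C]$, we obtain

$$\|\psi(B)-\psi(B')\|^2_{B\cup B'\cup C}\le5. \tag{9}$$

This norm no longer uses the stars of $u$ and $v$. Call disjoint sets $(B,B',C)$ a *link* if $B$ and $B'$ split $uv$ and (9) holds.

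**Step 5 (linking all layers).** Fix $Z$ and the unordered pair $uv$. Now draw $B,B',C$ independently from the remaining nodes. They are disjoint with probability $1-o(1)$, and conditionally on this they have the law used above.

Call $uv$ *good* if they form a link with probability at least $0.99$. By Markov's inequality over $Z$ and $uv$, a pair is not good with probability at most $1200\delta+o(1)$. Call $B$ *central* if, given $B$, a link forms with probability at least $0.9$. For a good pair, $B$ is central with probability at least $0.9$.

Use the layout to split each inner layer into $r$ *candidates* $B$ and $r$ *connectors* $(B',C)$. Let $B_i$ be the first central candidate of $V_i$. For $1\le i\le\ell-2$, we require that $B_i$ and $B_{i+1}$ exist and that one connector of $V_i$ forms a link with each of them.

If the sets in these two layers were independent, the requirement would fail for a good pair with probability at most $2(0.1)^r+(0.2)^r\le3n^{-3}$. Their true law is the independent law conditioned on disjointness. Disjointness has probability $1-O(s^2/n)\ge1/2$, so the bound at most doubles.

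Let $J$ index the good planted pairs that meet all the requirements. A union bound over the layers gives $\mathbb E(t-|J|)\le\eta t$.

**Step 6 (telescoping).** For $j\in J$, with $\psi$ and $B_i$ those of the pair $f_j$,

$$a_{f_j}=\big(\tfrac12a_{f_j}+\psi(B_1)\big)+\sum_{i=1}^{\ell-2}\big(\psi(B_{i+1})-\psi(B_i)\big)+\big(\tfrac12a_{f_j}-\psi(B_{\ell-1})\big).$$

Summing over $J$ term by term writes $y=\sum_{j\in J}a_{f_j}$ as $y_0+\dots+y_{\ell-1}$. Measure $y_i$ in the norm of $V_i\cup V_{i+1}$. By (8), $y_0$ and $y_{\ell-1}$ have norm at most $t$.

By two uses of (9), each pair contributes a vector of squared norm at most $20$ to each remaining $y_i$. Condition on the layout except for which endpoint of each planted pair lies in $V_0$. This fixes $J$, the sets $B_i$ and the inner norms. The contributions then carry independent uniform signs, because $\psi$ is antisymmetric in $u$ and $v$. So each inner $y_i$ has expected squared norm at most $20t$, and

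$$\mathbb E\sum_i\|y_i\|^2_{V_i\cup V_{i+1}}\le20\ell t+2t^2\le22\ell t .$$

Let $\Sigma=\mathrm{diag}(\sigma_e^2)$. Each pair of $H$ lies in at most two of the sets $V_i\cup V_{i+1}$. Comparing the coefficients of $a_ea_e^\top$ gives

$$\sum_i\big(M_0+M[V_i\cup V_{i+1}]\big)\preceq3A\Sigma A^\top .$$

Take $z=\Sigma A^\top(A\Sigma A^\top)^{-1}y$. Then $Az=y$ and $\|z\|_\sigma^2=y^\top(A\Sigma A^\top)^{-1}y$. By (5), the expectation of this quantity is at most $66\ell t$. ∎

### C.2 From schemes to linear sketches

Let $T=n^3$. Draw $X_1,\dots,X_T$ independently from $\mathcal N(n^3\mathbf 1,n^4I_N)$, independently of the instance. To present a graph $w'\in\{w,w+h\}$, give machine $i\le T$ the increments $\lfloor n^{20}X_i\rfloor$. Give the last machine $\lfloor n^{20}(w'-\sum_iX_i)\rfloor$.

With probability $1-o(1)$, the first $T$ batches are positive, the last is negative, and there are at most $n^{30}$ unit updates. Each final weight is within $T+1$ of $n^{20}w'_e\ge n^{10}$.

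Fix the shared randomness of a scheme of size $1\le S\le n^2$. The transcript $\Pi$ of the first $T$ machines is independent of the instance.

**Lemma 5.** *With probability $1-o(1)$ over $\Pi$, there is a matrix $A$ with at most $64S$ rows, determined by $\Pi$, with the following property. For every layout and every $h_0\in\ker A$ with $\|h_0\|_2\le2n$, translation by $h_0$ changes the conditional law of $w-\sum_iX_i$ by $o(1)$ in total variation. The bound is uniform in the layout and in $h_0$.*

*Proof.* Center the $X_i$ and divide all vectors by $n^2$. The $X_i$ are now standard Gaussian, and $\|h_0\|_2\le2/n$.

The inputs consistent with $\Pi$ form a product set. So, given $\Pi$, the $X_i$ are independent. The law $\mu_i$ of $X_i$ is the Gaussian conditioned on a set of some measure $p_i$, and $\prod_ip_i=\Pr(\Pi)$. There are at most $2^{TS}$ transcripts, so $\Pr(\Pi)\ge2^{-2TS}$ except with probability $2^{-TS}$. Assume this bound holds.

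**Step 1 (large Fourier coefficients lie near a subspace).** Let

$$\Omega=\Big\{\zeta\in\mathbb R^N:\ \frac1T\sum_i|\hat\mu_i(\zeta)|\ge\frac12\Big\},$$

where $\hat\mu_i$ is the characteristic function. Choose a maximal sequence $\zeta_1,\dots,\zeta_k\in\Omega$ in which each vector is at distance more than $2$ from the span of the earlier ones.

For a standard Gaussian $X$, the variable $\langle\zeta_j,X\rangle$ is, given the earlier ones, Gaussian with variance at least $4$. So for any phase $\phi_j$, the conditional mean of $\cos(\langle\zeta_j,X\rangle-\phi_j)$ is at most $e^{-2}<1/4$. Hoeffding's lemma gives

$$\mathbb E\exp\Big(\tfrac14\sum_j\cos(\langle\zeta_j,X\rangle-\phi_j)\Big)\le e^{3k/32}.$$

Take $\phi_j=\arg\hat\mu_i(\zeta_j)$. The density of $\mu_i$ relative to the Gaussian is at most $1/p_i$, so Jensen's inequality yields

$$\tfrac14\sum_j|\hat\mu_i(\zeta_j)|\le\ln(1/p_i)+3k/32 .$$

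Averaging over $i$ gives $k/8\le2S+3k/32$, so $k\le64S$. Let the rows of $A$ be the $\zeta_j$. Assume $h_0\neq0$ and put $\beta=2\|h_0\|_2\le4/n$. By maximality, $|\langle\zeta,h_0\rangle|\le\beta$ for all $\zeta\in\Omega$.

**Step 2 (smoothness along the kernel).** Let $F$ be the conditional density of $w-\sum_iX_i$. Fix a Schwartz function $\varphi$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$. Define

$$\widetilde F(y)=\int F(y-ah_0)\,\beta\varphi(\beta a)\,da .$$

The Fourier transform of $F-\widetilde F$ vanishes on $\Omega$. Outside $\Omega$, the AM–GM inequality gives $\prod_i|\hat\mu_i|\le2^{-T}$.

The characteristic function of $\xi_e$ decays at least quadratically, and all scales are now at least $n^{-12}$. So the characteristic function of $w$ has $L^1$ norm $e^{O(N\log n)}$. Fourier inversion gives

$$\|F-\widetilde F\|_\infty\le2^{-T}e^{O(N\log n)} .$$

The conditional probability that $\|\sum_iX_i\|_\infty>n^5$ is at most $2^{2TS}\cdot2Ne^{-n^7/2}=o(1)$. Also, all but $o(1)$ of the absolute mass of $\beta\varphi(\beta a)$ has $\|ah_0\|_2\le n$. So both $F$ and $|\widetilde F|$ have mass $o(1)$ outside $[-2n^5,2n^5]^N$. This cube has volume $e^{O(N\log n)}$, and $T=n^3$. Hence $\|F-\widetilde F\|_1=o(1)$.

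Finally, $\|\widetilde F-\widetilde F(\cdot-h_0)\|_1\le\beta\|\varphi'\|_1=o(1)$. The triangle inequality completes the proof. ∎

### C.3 Proof of Proposition 1

The square root of the density of $\xi_e$ has a derivative of $L^2$ norm $\pi$. So a translation by $a$ moves it by at most $\pi|a|$ in $L^2$. Squared Hellinger distance is subadditive over independent coordinates. Therefore, for a fixed layout and any $z$,

$$d_{\rm TV}(w,\ w+z)\le\pi\|z\|_\sigma. \tag{10}$$

For a linear sketch, condition on its matrix $A$. For a scheme, condition on the shared randomness and on $\Pi$, and take $A$ from Lemma 5. In both cases $A$ is independent of the layout. Apply Lemma 4, after dividing $c$ by $64$, and write

$$h=\theta z+\theta\sum_{j\notin J}\mathbf 1_{f_j}+h_0,\qquad Ah_0=0 .$$

Given the layout, the test is a function of $Aw'$ or of $w'-\sum_iX_i$. We bound the effect of the three translations separately.

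- By (10), the first costs at most $\pi\theta\|z\|_\sigma$. Its expectation is at most $\pi\theta\sqrt{66\ell t}\le26\theta\sqrt{\ell t}$.
- The second vanishes except with probability $\eta t$. By (10), its expected cost is also at most $\pi\theta\sqrt{\eta t}/\sigma_*$.
- For the third, we may assume $\theta\|z\|_\sigma\le1$, since otherwise the first bound already exceeds one. All scales are at most $n$, so $\|h_0\|_2\le2n$. This translation costs nothing for a linear sketch, and $o(1)$ for a scheme by Lemma 5. ∎

### C.4 Choosing the parameters

Part (b) of Theorem 2 follows from the single-edge instance and (2).

For part (a), take

$$t=\lceil\varepsilon^{-2}\rceil,\qquad\sigma_*=\frac{\Lambda}{\ell^2t},\qquad\theta=100\,\varepsilon\sigma_* .$$

Let $s$ be the largest multiple of $4r$ not exceeding $c_1(n/\varepsilon^4)^{1/5}$, for a small constant $c_1$. Since $\varepsilon\ge n^{-1/6}$, we have $s\le n^{1/3}$ and $t\le\ell$. The required bounds on $\sigma_*$ and $\|h\|_2$ also hold.

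Let $x$ equal $i$ on $V_i$ and $0$ elsewhere. Under $w$,

$$x^\top Lx=\sum_{e\in H\text{ between layers}}\xi_e+\frac\Lambda t\sum_j\xi_{f_j}+O(n^{-6}).$$

The two sums together have mean $3\Lambda$ and are at most $4\Lambda$. Their variance is at most $(\Lambda+\Lambda^2/t)/4\le\varepsilon^2\Lambda^2/2$. With probability at least $0.99$, the form is therefore within $10\varepsilon\Lambda$ of $3\Lambda$. Adding $h$ raises it by exactly $100\varepsilon\Lambda$.

A $1\pm\varepsilon$ estimate is then at most $(3+15\varepsilon)\Lambda$ under $w$, and at least $(3+35\varepsilon)\Lambda$ under $w+h$. Thresholding at $(3+25\varepsilon)\Lambda$ distinguishes the two cases with advantage at least $0.3$.

On the other hand, for size at most $c\,ns/\log^2n$, Proposition 1 bounds the advantage by

$$O\big(\varepsilon^2s^2/\sqrt\ell\big)+O(\sqrt\eta)+o(1)=O\big(c_1^{5/2}+\sqrt\eta\big)+o(1).$$

This is below $0.3$ for small constants $c_1$ and $\eta$. The size must therefore be

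$$\Omega\big(ns/\log^2n\big)=\Omega\big(n^{6/5}\varepsilon^{-4/5}/\log^2n\big).\qquad∎$$
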